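# The Computational Price of Byzantine-Resilient Collaborative Learning with Partial Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—In resource-adaptive collaborative learning, each client updates only the model regions assigned to it. Suppose that at most $f$ clients are Byzantine, every region has at least $2f+1$ clients, and each benign update lies within distance $\delta$ of a common target on its regions. Each assignment then has its own minimax squared aggregation error, which exhaustive search attains up to a constant. We give a randomized polynomial-time aggregator whose expected squared error is within a factor $O(f^{1/4+\varepsilon})$ of this optimum for every assignment and any fixed $\varepsilon>0$. Under the planted dense subhypergraph hypothesis, the exponent is optimal: no polynomial-time aggregator achieves $O(f^{1/4-\varepsilon})$, even if at most a $1/f$ fraction of each region's clients is Byzantine. For prescribed, fixed assignments, this conditional lower bound extends to multi-round learning of noiseless quadratics. In contrast, one can unconditionally compute in polynomial time a list that contains an estimate within a factor $O(\log 2f)$ of the optimum.**

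***Index Terms*—Byzantine resilience, collaborative learning, partial-model training, computational lower bounds, Minimum $k$-Union.**

## I. INTRODUCTION

Partial-model training lets devices with small budgets take part in collaborative learning [8], [20]. It also complicates the defense against Byzantine clients, because two updates can be compared only where their sub-models overlap.

Yuan et al. [19] address this setting with BRCL, which filters and averages the updates of each region around their geometric median. They require the minimum regional coverage $\Gamma^*$ to be at least $2f+1$. Their stationarity bound contains a term of order $I\kappa_*^2\delta^2$, where $I$ is the number of regions, $\delta$ bounds the heterogeneity, and $\kappa_*=2(\Gamma^*-f)/(\Gamma^*-2f)$.

Treating regions separately discards information. The same clients are Byzantine in all regions of a round, and a benign client has a single error budget for all its regions. An exhaustive search that uses both facts has squared error $O(\rho\delta^2)$, where $\rho\le I$ is a covering number of the assignment, and this order is optimal. There are assignments with $\rho=1$ on which BRCL has squared error at least $I\delta^2/4$. The strongest improvement of its aggregation step would therefore be an efficient rule with error $O(\rho\delta^2)$ on every assignment.

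Such a rule exists if any one of the three difficulties is removed. Without Byzantine clients, the problem is convex. Without heterogeneity, the coordinate-wise median is exact. With full models, it suffices to select the update whose $N-f$ nearest updates lie in the smallest ball around it. We ask what happens when all three are present: *how close can a polynomial-time server come to the best accuracy that its assignment permits?*

Our contributions are the following.

- We prove a **lower bound**. Under the planted dense subhypergraph hypothesis, no polynomial-time aggregator has error $O(f^{1/4-\varepsilon})\rho\delta^2$ on all assignments, even when $\Gamma^*\ge f^2$. Under a quasi-polynomial planted clique hypothesis, no polylogarithmic factor is achievable. Both bounds extend to multi-round learning with prescribed, fixed masks.
- We give a **matching algorithm**, with expected error $O(f^{1/4+\varepsilon})\rho\delta^2$ whenever $\Gamma^*\ge2f+1$. The factor is independent of the numbers of clients, regions and parameters. The algorithm needs $f$, but neither $\delta$ nor $\rho$.
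- We **locate the difficulty**. A polynomial-time convex relaxation yields a list containing an estimate with error $O(\log 2f)\rho\delta^2$. The polynomial loss arises only in choosing from this list.

## II. RELATED WORK

### A. Byzantine Robustness with Partial Observations

For full models, Karimireddy et al. [10] match the heterogeneity lower bound with efficient rules. Hu and Reingold [9] estimate a mean efficiently from incomplete random samples with outliers. Their error is optimal as a function of the minimum coverage, whereas we compete with the optimum of each individual assignment.

In secure state estimation, noise and attacks can be handled by enumerating subsets of sensors [15]. The closest complexity result is due to Mao et al. [14]. They show that noiseless reconstruction is NP-hard for general linear sensors, but takes polynomial time under an analogue of $\Gamma^*\ge2f+1$. Our lower bound lies inside that tractable regime, and it is caused by bounded noise.

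Recent gaps for Gaussian estimation with missing data [7], [18] concern sample size when missingness depends on the values. Our masks are given, and the gap is in the error. We know of no earlier computational lower bound for our problem, and of no efficient rule with a proved factor sublinear in $f$ on every assignment.

### B. Minimum $k$-Union and Convex Relaxations

Minimum $k$-Union asks for $k$ out of $m$ given sets whose union is smallest. Chlamtáč, Dinitz and Makarychev [5, Theorem 1.6] give a polynomial-time $O(m^{1/4+\varepsilon})$-approximation for every fixed $\varepsilon>0$. They also show that the exponent is tight under a hypergraph form of the dense-versus-random conjecture, which grew out of [3]. We use their algorithm as a black box. Our contribution is the connection with robust aggregation, in both directions.

Several other ingredients are borrowed. We use Sherali–Adams local distributions [17], the minimum-norm objective of list-decodable regression [11], [16], rounding by conditioning [2], ball growing [13], and selection by pairwise tests [4]. Passing from a planted clique instance to its small cliques follows [1].

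## III. PRELIMINARIES

### A. System Model

There are $N$ clients and $d$ coordinates, grouped into $I$ regions. Client $n$ has a mask $m_n\in\{0,1\}^d$ whose support $S_n$ is a union of regions. Write $\|v\|_n:=\|v\odot m_n\|$ and $w(S):=\sum_{j\in S}w_j$. Let $\Gamma^*$ be the least number of clients holding a coordinate. Throughout,

$$f\ge1,\qquad \Gamma^*\ge2f+1,\qquad \ell:=\lceil\log_2 4f\rceil .$$

### B. Byzantine Setting

Client $n$ reports a vector $y_n$ supported on $S_n$. There are an unknown target $\theta\in\mathbb R^d$ and an unknown set $\mathcal M$ of at most $f$ Byzantine clients. The benign clients $\mathcal H=[N]\setminus\mathcal M$ satisfy

$$\|y_n-\theta\|_n\le\delta. \tag{1}$$

In learning, $\theta$ is the global gradient. An *aggregator* maps the masks, the reports and $f$ to an estimate $\hat\theta$. In algorithmic statements the reports are rational, so after scaling we take them to be integers.

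### C. The Benchmark

Define the robust covering number

$$\rho:=\max\{w([d]) : w\ge0,\ w(S_n)\le1\text{ for all but at most }2f\text{ clients}\}.$$

By duality, it is the largest fractional cover number left after deleting $2f$ masks. Every region keeps a client after such a deletion, so $1\le\rho\le\min\{I,N\}$. For $w\ge0$, we will repeatedly use

$$w(S_n)\le s\text{ for all but at most }2f\text{ clients}\ \Longrightarrow\ w([d])\le s\rho. \tag{2}$$

The next statement follows from standard two-point and consistency arguments. We include it to fix the benchmark.

**Proposition III.1** (Unrestricted computation). *For every assignment, the minimax value of $\mathbb E\|\hat\theta-\theta\|^2$ under (1) lies between $\rho\delta^2$ and $4\rho\delta^2$.*

*Proof.* Search for $(\theta',\mathcal M')$ satisfying (1) with the smallest radius. Then $\|\theta'-\theta\|_n\le2\delta$ outside $\mathcal M\cup\mathcal M'$, and (2) gives the upper bound.

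Let $w$ attain $\rho$, and put $v_j=\delta\sqrt{w_j}$. Split the exceptional clients into two sets of size at most $f$. Let them report $v\odot m_n$ and $-v\odot m_n$, respectively, and let all others report zero. Both $\theta=v$ and $\theta=-v$ are possible, so one of them has expected squared error at least $\|v\|^2=\rho\delta^2$. ∎

An aggregator has **ratio $R$** if $\mathbb E\|\hat\theta-\theta\|^2\le R\rho\delta^2$ whenever (1) holds. The expectation is over its own randomness.

## IV. ALGORITHM

The aggregator first generates candidates and then compares them in pairs. Let $\alpha\ge1$ be the approximation factor of a polynomial-time Minimum $k$-Union algorithm on at most $2f$ sets. If that algorithm is randomized, we repeat it so that it succeeds with probability at least $0.99$.

### A. Candidate Generation

Introduce variables $X_n\in\{0,1\}$, where $X_n=1$ means that client $n$ is discarded. Introduce also variables $\Theta_j$, ranging over the values reported at coordinate $j$.

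A *local distribution* specifies a probability distribution for each set of at most three variables, with consistent marginals. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for its probabilities and expectations, and put $p_n:=\tilde{\mathbb P}(X_n=1)$. For $\lambda\ge0$, solve

$$\min\sum_n p_n^2\quad\text{s.t.}\quad \sum_{j\in S_n}\tilde{\mathbb E}\big[(1-X_n)(\Theta_j-y_{n,j})^2\big]\le\lambda\quad\forall n. \tag{3}$$

This is a feasible convex quadratic program of polynomial size, so it can be solved exactly in polynomial time [12].

Its solution gives at most $N+1$ candidates. One is the vector of medians of the $\Theta_j$. The others are the vectors of medians conditioned on $X_c=0$, one for each $c$ with $p_c<1$. The list $\mathcal L$ collects these candidates over the grid $\lambda\in\{0,1,2,4,\dots\}$, up to $8d\max_{n,j}y_{n,j}^2$.

### B. Pairwise Comparison

For distinct $a,b\in\mathcal L$, define

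$$w_j:=\frac{(a_j-b_j)^2}{\|a-b\|^2},\qquad V_n(a,b):=\Big\{j\in S_n:|y_{n,j}-a_j|\ge\tfrac12|a_j-b_j|\Big\}. \tag{4}$$

Thus $V_n(a,b)$ is where client $n$ objects to $a$. Even a good candidate is wrong on some coordinates, so we allow a set $J$ with $w(J)\le1/4$ to be ignored. The *score* of $J$ is the $(f+1)$-th largest of the numbers $w(V_n(a,b)\setminus J)$.

Algorithm 1 searches for a set with a small score. It starts from the linear program

$$\min_{z\in[0,1]^d,\ q\in[0,1]^N}\sum_jw_jz_j\quad\text{s.t.}\quad\sum_nq_n\le f,\quad\sum_{j\in V_n}w_j(1-z_j-q_n)_+\le\frac1{8t}\quad\forall n. \tag{5}$$

**Algorithm 1** Approximate Cover

1. **Input:** sets $V_1,\dots,V_N$, a probability vector $w$, an integer $t\ge1$, and a failure bound $\xi$. Put $\tau=16\ell/t$.
2. If (5) is infeasible, return $\emptyset$. Otherwise solve it and set $J=\{j:z_j\ge1/4\}$.
3. Call $n$ *open* if $w(V_n\setminus J)>\tau$. While there are $f+h$ open indices with $h\ge1$, run $\lceil3\ln(\ell/\xi)\rceil$ independent trials and add the lightest resulting set $J'$ to $J$. Each trial has three steps.
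   - Draw $j_1,\dots,j_t$ independently from $w$.
   - Apply the Minimum $k$-Union algorithm to the sets $\{s:j_s\in V_n\}$, $n$ open, to choose $k=\lceil h/2\rceil$ indices.
   - Start with $J'=\emptyset$. While a chosen $n$ has $w(V_n\setminus J')>\tau$, add $V_n$ to $J'$.
4. **Output:** $J$.

### C. Complete Procedure

**Algorithm 2** List-and-Compare Aggregation

1. Compute $\mathcal L$.
2. For each ordered pair of distinct candidates, run Algorithm 1 on (4) with $\xi=1/(N|\mathcal L|)$ and each $t=1,\dots,65\ell N$.
3. Let $s(a,b)$ be the least score among $\emptyset$ and the returned sets of weight at most $1/4$.
4. Put $\operatorname{rad}(a)=\max\{\|a-b\|^2:b\ne a,\ s(b,a)\le s(a,b)\}$, with $\max\emptyset=0$.
5. **Output:** a candidate $\hat\theta$ minimizing $\operatorname{rad}$.

## V. ANALYSIS

### A. Assumptions

The first assumption is used only for learning. The two hypotheses are unproved, and are used only for the lower bounds. A test *distinguishes* two sequences of distributions if it errs with probability at most $1/3$ under each, for all large sizes $\nu$.

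**Assumption V.1** (Learning model). Each $F_n$ has $L$-Lipschitz gradients. The average $F=\frac1N\sum_nF_n$ is bounded below, and $\|\nabla F_n-\nabla F\|\le\delta$ everywhere. Stochastic gradients are unbiased, with variance at most $\sigma^2$.

**Hypothesis V.2** (Planted dense subhypergraph). Fix $r\ge2$, $0<\gamma<1/2$ and $0<\zeta_1<\zeta_0<r-1$ with $\zeta_1>\gamma\zeta_0$. In the null model, each $r$-subset of $[\nu]$ is an edge independently with probability $\nu^{-\zeta_0}$. In the planted model, each vertex joins a set $P$ independently with probability $\nu^{\gamma-1}$, and the edge probability inside $P$ is raised to $\nu^{-\zeta_1}$. No randomized polynomial-time test distinguishes the two models.

This is the randomly planted form of the dense-versus-random conjecture. The version in [5] allows an adversarial dense instance, which does not suffice for our reduction. Dhawan, Mao and Wein [6, Theorem 2.2] prove that, throughout the range above, no polynomial of degree $\nu^{o(1)}$ even weakly separates the two models.

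**Hypothesis V.3** (Planted clique). No randomized test running in time $\nu^{O(\log\log\nu)}$ distinguishes $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^{1/3}\rceil$ random vertices.

### B. Accuracy of the List

Let $\bar\theta_j$ be a reported value nearest to $\theta_j$. For benign $n$ we have $\|\bar\theta-\theta\|_n\le\|y_n-\theta\|_n\le\delta$. Hence $\max_{n\in\mathcal H}\|y_n-\bar\theta\|_n^2$ is an integer of size at most $4\delta^2$. By (2) and the choice of grid, there is a grid value $\lambda$ with

$$\|\bar\theta-\theta\|^2\le\rho\delta^2,\qquad \max_{n\in\mathcal H}\|y_n-\bar\theta\|_n^2\le\lambda\le8\delta^2. \tag{6}$$

Fix this $\lambda$, and put $E:=36000\,\ell\rho\lambda$.

**Lemma V.4** (A good candidate). *Some $a\in\mathcal L$ satisfies $\|a-\bar\theta\|^2\le E$.*

*Proof.* We show that the unconditioned median can fail only if many benign clients are discarded almost simultaneously. Conditioning on one of them then restores the rest.

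*Step 1: two inequalities.* The point mass at $X=\mathbf 1_{\mathcal M}$, $\Theta=\bar\theta$ is feasible in (3). First-order optimality gives $\sum_np_n^2\le\sum_{n\in\mathcal M}p_n$, and hence

$$\sum_{n\in\mathcal H}p_n^2\le\sum_{n\in\mathcal M}p_n(1-p_n)\le f/4. \tag{7}$$

For any vector $a$, put $e_j=(a_j-\bar\theta_j)^2$ and let $Z_j$ be the event $(\Theta_j-\bar\theta_j)^2\ge e_j$. Since $(\Theta_j-\bar\theta_j)^2\le2(\Theta_j-y_{n,j})^2+2(y_{n,j}-\bar\theta_j)^2$, (3) and (6) give

$$\sum_{j\in S_n}e_j\,\tilde{\mathbb P}(Z_j,X_n=0)\le4\lambda\qquad(n\in\mathcal H). \tag{8}$$

Until Step 5, let $a$ be the unconditioned median, so that $\tilde{\mathbb P}(Z_j)\ge1/2$. Put $\eta=1/(1000\ell)$. Call $n\in\mathcal H$ and $j\in S_n$ *linked* if $\tilde{\mathbb P}(Z_j,X_n=0)\le\eta$.

By (8), the coordinates of $S_n$ not linked to $n$ have $e$-weight at most $4\lambda/\eta$. So (2) gives, for any set $W$ of coordinates,

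$$W\text{ is linked to at most }f\text{ clients in total}\ \Longrightarrow\ e(W)\le4\lambda\rho/\eta=E/9. \tag{9}$$

*Step 2: the linked clients.* Every linked client lies in $A:=\{n\in\mathcal H:p_n\ge1/2-\eta\}$. If $|A|\le f$, then (9) finishes the proof. Assume $|A|>f$. From (7) and $p-\frac12\le p^2-\frac14$,

$$|A|\le1.1f,\qquad\sum_{n\in\mathcal H\setminus A}p_n^2\le\eta f,\qquad\sum_{n\in A}\big(p_n-\tfrac12\big)\le0. \tag{10}$$

The nonnegative numbers $p_n-\frac12+\eta$, $n\in A$, therefore have mean at most $\eta$. By Markov's inequality, $A_0:=\{n\in A:p_n\le\frac12+9\eta\}$ satisfies $|A\setminus A_0|\le0.11f$.

Consistency on triples makes $\tilde{\mathbb P}(X_n\ne X_{n'})$ a pseudometric on the clients. If $n\in A_0$ is linked to $j$, then

$$\tilde{\mathbb P}(X_n\ne\mathbf 1_{Z_j})=p_n-\tilde{\mathbb P}(Z_j)+2\tilde{\mathbb P}(Z_j,X_n=0)\le11\eta.$$

Thus two clients of $A_0$ linked to the same coordinate are within distance $g:=22\eta$.

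*Step 3: ball growing.* By (9), the coordinates linked to no client of $A_0$ have weight at most $E/9$. Assign every other coordinate to one linked client of $A_0$. Let $\omega(n)$ be the $e$-weight assigned to $n$.

While a client of positive weight remains in $A_0$, choose a heaviest one, $c$. Let $B_i$ be the set of remaining clients within distance $2gi$ of $c$. Take the least $i\ge0$ with $\omega(B_{i+1})\le2\omega(B_i)$. Declare $B_i$ a *core* with center $c$, and remove $B_{i+1}$ from consideration. Since $2^i\omega(c)\le\omega(B_i)\le2f\omega(c)$, we have $i\le\ell-1$.

The cores carry at least half of $\omega(A_0)$, and distinct cores are more than $2g$ apart. Define the *neighborhood* of a core as the set of clients of $A_0$ within distance $g$ of it. The neighborhoods are disjoint, and each lies within distance $2g\ell<0.1$ of its center. Moreover, each contains all clients of $A_0$ linked to the coordinates assigned to its core.

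*Step 4: small neighborhoods.* Suppose that every neighborhood has at most $f/2$ clients. Pack the neighborhoods successively into groups of at most $0.8f$ clients. Every group except the last has more than $0.3f$ clients, so there are at most four groups.

The coordinates assigned to the cores of one group are linked to at most $0.8f+0.11f\le f$ clients. By (9), $e([d])\le(1+2\cdot4)E/9=E$.

*Step 5: a large neighborhood.* Otherwise, some neighborhood with center $c$ has more than $f/2$ clients. Consider the condition

$$\tilde{\mathbb P}(X_n=1,X_c=0)\le0.1. \tag{11}$$

It holds throughout that neighborhood, and also whenever $p_n\le0.1$. By (10), it fails for at most $1.1f-f/2+100\eta f\le f$ benign clients.

Now let $a$ be the median conditioned on $X_c=0$, and redefine $e_j$ and $Z_j$ accordingly. Then $\tilde{\mathbb P}(Z_j,X_c=0)\ge\frac12(\frac12-9\eta)\ge0.2$. Each benign client satisfying (11) therefore has $\tilde{\mathbb P}(Z_j,X_n=0)\ge0.1$ for all $j$. For these clients, (8) gives $e(S_n)\le40\lambda$. Finally, (2) gives $e([d])\le40\lambda\rho\le E$. ∎

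### C. Accuracy of the Comparisons

**Lemma V.5** (Approximate cover). *Algorithm 1 runs in time polynomial in its input length, $t$ and $\log(1/\xi)$. Suppose that some $J^*$ satisfies $w(V_n\setminus J^*)\le1/(8t)$ for all but at most $f$ indices. Then the output has score at most $16\ell/t$, and $w(J)\le10\alpha\ell\,w(J^*)$ with probability at least $1-\xi$.*

*Proof.* If (5) is feasible and $q_n\le1/2$, then $w(V_n\setminus J)\le1/(2t)$ after line 2. So fewer than $2f$ indices are open. Each pass of line 3 closes at least $\lceil h/2\rceil$ of them. Hence there are at most $\ell$ passes, and the final score is at most $\tau$.

Under the hypothesis, the indicators of $J^*$ and of the exceptional indices are feasible in (5). So $w(J)\le4w(J^*)$ after line 2.

Consider one trial. Fix $h$ open indices that satisfy the hypothesis. We need three events.

1. At least $\lceil h/2\rceil$ of these indices have no sample in $V_n\setminus J^*$. Each has one with probability at most $1/8$, so Markov's inequality bounds the failure probability by $1/4$.
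2. At most $4t\,w(J^*)$ samples lie in $J^*$. This also fails with probability at most $1/4$.
3. For every $i\ge1$, each union $W$ of $i$ open sets $V_n$ with $w(W)>i\tau$ contains at least $t\,w(W)/2$ samples. For a fixed union, Chernoff's bound gives failure probability at most $e^{-it\tau/8}=e^{-2i\ell}\le(16f)^{-i}$. The total is at most $\sum_{i\ge1}(2f)^i(16f)^{-i}=1/7$.

With probability at least $1/3$, all three events hold and the Minimum $k$-Union call succeeds. By the first two events, the chosen sets together contain at most $4\alpha t\,w(J^*)$ samples. If $i\ge1$ sets were added to $J'$, then $w(J')>i\tau$, so the third event gives $w(J')\le8\alpha\,w(J^*)$.

Repetition makes this bound hold in each pass with probability at least $1-\xi/\ell$. Altogether, $w(J)\le(4+8\alpha\ell)w(J^*)\le10\alpha\ell\,w(J^*)$. ∎

**Lemma V.6** (A good candidate beats distant ones). *Let $a\in\mathcal L$ satisfy $\|a-\bar\theta\|^2\le E$. Then $\operatorname{rad}(a)\le128\rho E$ always, and $\operatorname{rad}(a)\le640\alpha\ell E$ with probability at least $1-1/N$.*

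*Proof.* Fix $b\ne a$ and put $D=\|a-b\|^2$. Let $J_a$ and $J_b$ attain $s(a,b)$ and $s(b,a)$. By the triangle inequality, $S_n=V_n(a,b)\cup V_n(b,a)$. So all but at most $2f$ clients satisfy

$$w\big(S_n\setminus(J_a\cup J_b)\big)\le s(a,b)+s(b,a).$$

The complement of $J_a\cup J_b$ has weight at least $1/2$, so (2) gives $s(a,b)+s(b,a)\ge1/(2\rho)$. Thus $b$ does not contribute to $\operatorname{rad}(a)$ if $s(a,b)<1/(4\rho)$.

Let $J^*=\{j:|a_j-\bar\theta_j|>|a_j-b_j|/4\}$. On $V_n(a,b)\setminus J^*$ we have $|y_{n,j}-\bar\theta_j|\ge|a_j-b_j|/4$. Consequently,

$$w(J^*)\le16E/D,\qquad w(V_n(a,b)\setminus J^*)\le16\lambda/D\quad(n\in\mathcal H).$$

If $D>128\rho E$, the empty set has score at most $32E/D<1/(4\rho)$. This proves the first claim.

If $D>640\alpha\ell E$, consider $t=\lceil65\ell\rho\rceil\le65\ell N$. Since $128t\lambda\le E\le D$, Lemma V.5 applies. With probability at least $1-\xi$, the returned set has weight at most $160\alpha\ell E/D\le1/4$ and score at most $16\ell/t<1/(4\rho)$. A union bound over $b$ proves the second claim. ∎

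### D. From Aggregation to Detection

We now build assignments in which two equally large camps of clients disagree everywhere. A hidden dense set determines which camp is telling the truth.

Let $r,u,U,h,M$ be positive integers depending on $\nu$, with $u\le U\le h/10$, $h\le M/2$ and $M\to\infty$. Consider $r$-uniform hypergraphs with at most $M$ vertices and at most $M$ edges.

- Such a hypergraph is *sparse* if every set of at most $U$ vertices contains at most $h/5$ edges.
- It is *planted* if some set $P$ of at most $u$ vertices contains between $h$ and $1.2h$ edges, and every set of at most $U$ vertices contains at most $h/5$ edges not contained in $P$.

**Lemma V.7** (Reduction). *Suppose that a sample from $\mathcal Q$ is sparse, and a sample from $\mathcal P$ is planted, each with probability $1-o(1)$. Suppose that a polynomial-time aggregator, which may be given $\delta$, has ratio $R\ge1$ on instances with $f=M-h$, $\Gamma^*\ge f^2$, and binary reports and target. If*

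$$R\,r(\ln M)^2\,u/U\to0, \tag{12}$$

*then $\mathcal P$ and $\mathcal Q$ can be distinguished in time $M^{O(1)}$, using three additional samples from $\mathcal Q$.*

*Proof.* We first define a contest between two hypergraphs.

*Step 1: the instance.* Label the hypergraphs $G_0,G_1$ in random order, on disjoint vertex sets. Bring each to exactly $M$ edges by adding singleton edges on new vertices, or by deleting edges if there are too many. Put

$$\Lambda=\lceil\ln M\rceil,\qquad p=5\Lambda/U,\qquad d=\lfloor U^2/u\rfloor,\qquad\delta^2=150\,r\Lambda^2.$$

By (12), $p<1$ for large $\nu$. For each $j\in[d]$, independently form a set $C_j$ containing each vertex independently with probability $p$. Every coordinate is its own region. There are two kinds of clients.

- Each edge of $G_b$ is an *edge client*. It holds the coordinates $j$ for which $C_j$ meets the edge, and reports $b$ on all of them.
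- Each coordinate has $f^2$ *private clients*, which hold only that coordinate and report $0$.

Run the aggregator, stopping it at its polynomial time bound. The winner is the $G_b$ for which $b\mathbf 1$ is farther from $\hat\theta$. Ties and failures go to $G_0$.

We claim that if $G_b$ is planted and $G_{1-b}$ is sparse, then $G_b$ wins with probability $1-o(1)$.

*Step 2: the covering number is small.* There are at most $4M\le M^2$ vertices and at most $M^2$ coordinates. The probability that some $U$ vertices are missed by some $U$ of the sets $C_j$ is at most

$$M^{4U}(1-p)^{U^2}\le M^{-U}.$$

Assume that this does not happen, and delete any $2f$ clients. At least $2h$ edge clients remain. A set of at most $U$ vertices contains at most $1.2h+2(h/5)+U<2h$ edges, counting the singletons. So the remaining edges span more than $U$ vertices.

Choose $U$ of these vertices and one remaining edge through each. The chosen clients hold all but fewer than $U$ coordinates, and each missing coordinate still has a private client. Thus at most $2U$ remaining masks cover $[d]$, which proves $\rho\le2U$.

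*Step 3: the reports are admissible.* Let $J=\{j:C_j\cap P\ne\emptyset\}$. Set $\theta_j=b$ on $J$ and $\theta_j=1-b$ elsewhere. Choose $h$ edges inside $P$, and declare the other $f$ edge clients of $G_b$ Byzantine.

The $h$ chosen clients hold only coordinates of $J$, so their reports are exact. Each private client has error at most $1$. An edge client of $G_{1-b}$ errs at $j$ only if $C_j$ meets both its edge and $P$. These two sets are disjoint, so its squared error is binomial with mean at most

$$d\,(rp)(up)\le25r\Lambda^2=\delta^2/6.$$

By Chernoff's bound, it exceeds $\delta^2$ with probability at most $2^{-\delta^2}$. A union bound over $M$ clients shows that (1) holds with probability $1-o(1)$.

*Step 4: the planted side wins.* We have $\mathbb E|J|\le dup=o(d)$. By (12), the aggregator's expected squared error is at most $2RU\delta^2=o(d)$. So with probability $1-o(1)$, both $|J|$ and $\|\hat\theta-\theta\|^2$ are below $d/16$. Then $\|\hat\theta-(1-b)\mathbf 1\|<\sqrt d/2$, and $G_b$ wins.

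*Step 5: the test.* Given $G$, draw three samples from $\mathcal Q$, and answer "planted" if $G$ beats all three. Under $\mathcal P$, this happens with probability $1-o(1)$. Under $\mathcal Q$, imagine playing all six contests among the four independent samples. At most one sample wins all its contests, so by symmetry $G$ does so with probability at most $1/4$. ∎

## VI. MAIN RESULT

**Theorem VI.1** (Upper bound). *Let $f\ge1$ and $\Gamma^*\ge2f+1$, and suppose that (1) holds.*

*(a) The list $\mathcal L$ is computable in deterministic polynomial time. It contains a vector $a$ with $\|a-\theta\|^2=O(\log2f)\,\rho\delta^2$.*

*(b) Algorithm 2 runs in polynomial time and has ratio $O(\alpha\log^22f)$. In particular, ratio $O(f^{1/4+\varepsilon})$ is achievable in randomized polynomial time for every fixed $\varepsilon>0$.*

*Proof.* Part (a) follows from Lemma V.4 and (6).

For (b), let $a$ be the candidate from Lemma V.4. If $\hat\theta\ne a$, then one of $s(a,\hat\theta)$ and $s(\hat\theta,a)$ is at most the other. Therefore

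$$\|\hat\theta-a\|^2\le\max\{\operatorname{rad}(a),\operatorname{rad}(\hat\theta)\}=\operatorname{rad}(a).$$

By Lemma V.6 and $\rho\le N$, the right side has expectation at most $(640\alpha\ell+128)E$. Since $E=O(\ell\rho\delta^2)$, part (a) gives ratio $O(\alpha\ell^2)$. Finally, [5] provides $\alpha=O(f^{1/4+\varepsilon/2})$. ∎

**Theorem VI.2** (Lower bound). *The following hold for randomized polynomial-time aggregators, even if $\delta$ is given, the reports and target are binary, and $\Gamma^*\ge f^2$.*

*(a) Under Hypothesis V.2, none has ratio $O(f^{1/4-\varepsilon})$ for any fixed $\varepsilon>0$.*

*(b) Under Hypothesis V.3, none has ratio $O(\log^c2f)$ for any fixed $c>0$.*

*Proof.* (a) Fix an integer $r\ge\max\{9,2/\varepsilon\}$, and take

$$\gamma=\frac12-\frac1r,\qquad\zeta_0=r-2,\qquad\zeta_1=\frac r2-2+\frac3r.$$

Then $\zeta_1-\gamma\zeta_0=1/r$, so Hypothesis V.2 applies. Set

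$$M=\nu^2,\qquad h=\lfloor0.9\,\nu^{1-3/r}/r!\rfloor,\qquad U=\lfloor h/10\rfloor,\qquad u=\lceil\sqrt\nu\rceil.$$

By binomial concentration, with probability $1-o(1)$ both models have at most $M$ edges, and $|P|=(1+o(1))\nu^\gamma\le u$. Likewise, $P$ contains $(1+o(1))\nu^{1-3/r}/r!$ edges, a number between $h$ and $1.2h$.

Condition on $P$, taking $P=\emptyset$ in the null model. In a fixed set of $U$ vertices, the number of edges not contained in $P$ is binomial with mean at most $U^r\nu^{2-r}\le1/\nu$. It reaches $2U$ with probability at most $\nu^{-2U}$. There are at most $\nu^U$ such sets, and $2U\le h/5$. So the two models are respectively sparse and planted with probability $1-o(1)$.

Since $f\le\nu^2$, the assumed aggregator has ratio $R=O(\nu^{1/2-4/r})$. Also, $U/u=\Theta(\nu^{1/2-3/r})$. Thus (12) holds, and Lemma V.7 contradicts the hypothesis.

(b) Let the hyperedges be the $r$-cliques of the input graph, with

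$$r=\lceil4(c+3)\log_2\log_2\nu\rceil,\quad u=\lceil\nu^{1/3}\rceil,\quad U=\lfloor2^{r/4}\rfloor u,\quad h=\binom ur,\quad M=\nu^r.$$

The planted clique $P$ contains exactly $h$ hyperedges. Take $P=\emptyset$ in the null model.

Let $\mathsf A$ be the adjacency matrix before planting. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,

$$\Big|\sum_{v\in W_1,\,v'\in W_2}\big(\mathsf A_{vv'}-\tfrac12\big)\Big|=O\big(U^{3/2}\sqrt{\log\nu}\big)\quad\text{whenever }|W_1|,|W_2|\le U. \tag{13}$$

Fix $W$ with $|W|\le U$, and fix $1\le i\le r$. Count the ordered cliques with the first $i$ vertices in $W\setminus P$ and the rest in $P$. Their number is at most the sum, over $(W\setminus P)^i\times P^{r-i}$, of $\prod_{s\le i,\ s<s'}\mathsf A_{v_sv_{s'}}$. This product has at least $i(r-1)/2$ factors.

Replace the factors by $1/2$, one at a time. Once the other $r-2$ vertices are fixed, the remaining factors only restrict the two endpoints to subsets and contribute a constant in $[0,1]$. So by (13), each replacement changes the sum by $O(U^{r-1/2}\sqrt{\log\nu})$.

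Summing over $i$ and the $\binom ri$ choices of positions, the number of ordered cliques in $W$ not contained in $P$ is at most

$$u^r\big[(1+2^{1/2-r/4})^r-1\big]+O\big(2^rr^2U^{r-1/2}\sqrt{\log\nu}\big)=o(u^r).$$

Here we used $2^{O(r^2)}=\nu^{o(1)}$. Since $r!\,h=(1-o(1))u^r$, the two models are respectively sparse and planted with probability $1-o(1)$.

With $R=O((r\log\nu)^c)$, the expression in (12) is $O(r^{c+3}/\log\nu)=o(1)$. Lemma V.7 gives a test running in time $\nu^{O(r)}$, which contradicts Hypothesis V.3. ∎

To state the consequence for learning, let $m_{k,n}$ be the mask of client $n$ in round $k$. Put $\Delta_F=F(x_0)-\inf F$, and define the gradient error caused by pruning,

$$\pi_k:=\max_n\big\|\big(\nabla F_n(x_k\odot m_{k,n})-\nabla F_n(x_k)\big)\odot m_{k,n}\big\|.$$

If every client satisfies the pruning assumption of [19] with parameter $\beta$, then $\pi_k\le L\beta\|x_k\|$.

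**Corollary VI.3** (Learning). *Suppose that Assumption V.1 holds.*

*(a) Let the masks and Byzantine sets vary over rounds, always with $\Gamma^*\ge2f+1$ and covering number at most $\rho$. Each benign client reports the masked average of $T$ independent stochastic gradients at $x_k\odot m_{k,n}$. The server runs Algorithm 2 and sets $x_{k+1}=x_k-\hat\theta_k/L$. Then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le\frac{2L\Delta_F}K+O(f^{1/4+\varepsilon})\,\rho\Big(\delta^2+\frac{N\sigma^2}T+\frac1K\sum_{k<K}\mathbb E\pi_k^2\Big).$$

*(b) Let the masks be prescribed and fixed. Consider learners that access each $F_n$ through values and masked gradients at points supported on $S_n$, in total time polynomial in $N$ and $d$. Under Hypothesis V.2, no such learner always outputs $\hat x$ with*

$$\mathbb E\|\nabla F(\hat x)\|^2=O(f^{1/4-\varepsilon})\,\rho\delta^2.$$

*Under Hypothesis V.3, none achieves a polylogarithmic factor. This holds already for quadratics with identity Hessian and $\sigma=\pi_k=0$, on which one round and exhaustive search achieve $4\rho\delta^2$.*

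*Proof.* (a) In round $k$, (1) holds with $\theta=\nabla F(x_k)$ and a radius equal to $\delta+\pi_k$ plus the largest sampling error. The mean square of this radius is at most $3(\delta^2+\mathbb E\pi_k^2+N\sigma^2/T)$. Algorithm 2 does not need the radius, so Theorem VI.1 applies conditionally on the history and the reports. By smoothness,

$$F(x_{k+1})\le F(x_k)-\frac1{2L}\|\nabla F(x_k)\|^2+\frac1{2L}\|\hat\theta_k-\nabla F(x_k)\|^2.$$

Take expectations and sum over $k$.

(b) Start from a binary aggregation instance. For benign $n$, let $v_n$ equal $y_n$ on $S_n$ and $\theta$ elsewhere. For Byzantine $n$, let $v_n=\theta$. Append one coordinate on which all vectors vanish. Give each client a benign twin that holds only this coordinate and has vector $2\theta-v_n$. The covering number grows by at most $1$.

A client with vector $v$ has objective $\frac12\|x\|^2-\langle v,x\rangle$. Then $\nabla F(x)=x-\theta$, whether $F$ averages all clients or only the benign ones. Assumption V.1 holds with $L=1$ and $\sigma=0$, and $\pi_k=0$.

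Let each Byzantine client answer as if its vector were $y_n$. Every permitted query can now be answered from the reports alone. Since $\|\nabla F(\hat x)\|=\|\hat x-\theta\|$, a learner with factor $R$ yields an aggregator with ratio $2R$, and Theorem VI.2 applies. Conversely, one round at $x=0$ reveals the reports, so Proposition III.1 gives the last claim. ∎

**Remark VI.4** (Comparison with BRCL). Take $I$ scalar regions and $\theta=0$. Let $2f+1$ clients hold the full model and report $0$. Give each region $2f+2$ private clients that report $\delta$. Then (1) holds and $\rho=1$. Every regional median equals $\delta$, and the filtered average of [19] is at least $\delta/2$ for every threshold. So the ratio of BRCL is at least $I/4$, even for $f=1$, whereas the ratio of Algorithm 2 depends only on $f$.

**Remark VI.5** (Scope of the lower bound). The lower bound is a worst case over assignments, and it does not apply to a server that may redesign its masks. We do not claim that the noise term in Corollary VI.3(a) is optimal.

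It also matters that the benchmark uses the same $f$. For $0<\eta\le1/4$, let $\rho'$ be defined like $\rho$, with $f+f/(1-2\eta)^2$ exceptions. By (7), at most $f/(1-2\eta)^2$ benign clients have $p_n\ge\frac12-\eta$. So when $\delta$ is known, (8) shows that the unconditioned median has squared error $O(\rho'\delta^2/\eta)$. The hard assignments are therefore those on which a small relative increase in $f$ raises the optimal error sharply.

## VII. CONCLUSION

Whenever $\Gamma^*\ge2f+1$, a randomized polynomial-time server can come within a factor $O(f^{1/4+\varepsilon})$ of the best squared aggregation error that its assignment permits. Under the planted dense subhypergraph hypothesis, the exponent cannot be lowered, even with coverage $f^2$ or with many rounds on fixed masks. It remains open whether a growing lower bound follows from a worst-case complexity assumption, and whether the logarithm in the list guarantee can be removed.
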